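# Global Guarantees for Differentiable Attention Masks in a Single Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse attention mask can be learned by attaching a noisy gate to every position and training gates and weights together. The Differentiable Attention Mask (DAM) algorithm of SparseBERT works this way. Its objective is non-convex, and even the empty mask is a local minimum. We prove that stochastic gradient descent nevertheless succeeds in polynomial time.

Our setting is one masked layer that feeds the logits, is linear in its position-specific weights, and is not renormalized. Training uses gated weight decay, a low temperature and a small gate learning rate. First, on arbitrary data and with additive bounded features, DAM competes with every dense layer of bounded $\ell_1$ norm, using a number of positions per token independent of the sequence length $n$. Both bounds are averages over training. Second, on arbitrary data and with fixed features, an unpenalized skip connection that can express the diagonal term closes the diagonal gate at nearly the fastest possible rate. Third, at a small constant masking rate, DAM recovers the exact graph of every Markov random field with bounded order, bounded width and non-degenerate edges. For pairwise fields, $O(\log n)$ training sequences suffice.

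## 1 Introduction

Sparse masks are a standard way to reduce the quadratic cost of self-attention. Early masks were drawn by hand. Shi et al. (2021) proposed to learn them during pre-training, and found that the diagonal receives the lowest importance score. They suggested that the skip connection makes it redundant. They also introduced DAM, which trains a random gate for each position jointly with the model.

Much of the theory of sparse Transformers concerns what a given mask can express. Universal approximation holds under mild connectivity conditions (Yun et al., 2020; Zaheer et al., 2020; Cheng et al., 2025). Since so many masks pass this test, it cannot tell us which one training will find, or whether that one is good.

The training question has a circular difficulty. A closed gate blocks the gradient of its weight, and an untrained weight gives its gate no reason to open. Moreover, the value of a position depends on which other positions are open. One might therefore expect early mistakes to be permanent.

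In this paper, we show that they are not, for a single unnormalized layer that is linear in its position-specific weights. The sigmoid slows a closing gate at the same rate at which the gate slows its weight. As a result, each gate records the accumulated importance of its position and has only logarithmic regret. Convexity in the weights turns these separate regret bounds into a global one.

Three results follow. With additive features, DAM attains the average loss of any dense layer of bounded $\ell_1$ norm, up to $\epsilon$, with a number of positions independent of $n$ (Theorem 1). With fixed features, a free skip connection that can express the diagonal term closes the diagonal, whatever the data (Theorem 2). On non-degenerate Markov random fields of bounded order and width, at a small masking rate, the last iterate is the true dependency graph. Its diagonal is open exactly when the skip connection is absent (Theorem 3).

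The theorems concern simultaneous stochastic updates with Gumbel-sigmoid gates and gated weight decay. They do not cover masks shared across a deep stack, or renormalization of the softmax after masking.

## 2 Related Work

### 2.1 Masked Attention and DAM

Let $n\ge2$ and fix a position $i\in[n]$. Rows of the mask have separate parameters, so we usually omit the index $i$. An example consists of a corrupted sequence $\tilde x$ and a label $y\in[q]$. The logits are
$$
f=\Psi(\tilde x)\,u+\sum_{A}M_A\,\Phi_A(\tilde x)\,w_A,\qquad M_A=\prod_{j\in A}M_j. \tag{1}
$$
Here $M_j$ is the gate of position $j$, and $\Psi u$ is the ungated skip path. The index $A$ ranges over $\{i\}$ and the nonempty subsets of $[n]\setminus\{i\}$ of size at most $r$. The features $\Psi,\Phi_A$ are matrices of operator norm at most $1$.

For $r=1$, Eq. (1) is an attention layer with a multiplicative mask and one term per position. A fixed $r\ge2$ adds a feed-forward stage that multiplies up to $r$ attended tokens. Each position lies in at most $N=n^{r-1}$ sets $A$. We write $|\cdot|$ for the Euclidean norm.

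At each step DAM draws an example and gates
$$
M_j=\operatorname{sigmoid}\big((\alpha_j+\xi_j)/\tau\big),
$$
where $\xi_j$ is the difference of two independent Gumbel variables. It then takes a gradient step in all parameters on
$$
\ell(f,y)+\lambda\sum_jM_j+\frac\mu2\sum_AM_A|w_A|^2. \tag{2}
$$
The loss $\ell$ is cross-entropy. The first two terms are those of Shi et al. (2021), and the last is the gated weight decay of Louizos et al. (2018).

We take $0<\lambda\le1$ and $0<\mu\le1/4$, and start all parameters at zero. The learning rate is $\eta$ for $u,w$ and $\rho\eta$ for $\alpha$, where
$$
\rho=\frac{\lambda\mu^4}{4N^2}.
$$
For $r=1$ this ratio does not depend on $n$. Training lasts $S/(\rho\eta)$ steps.

### 2.2 Learning Sparse Structure

Relaxed random gates (Maddison et al., 2017) are widely used for pruning and feature selection (Louizos et al., 2018; Yamada et al., 2020). The closest recovery guarantees we know treat linear regression with Gaussian designs (Yin et al., 2020; Jana et al., 2023). Zhou et al. (2020) explain why architecture search favors skip connections. Hankemeier and Schilling (2026) relate the diagonal to the residual path through sensitivity bounds.

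For attention without gates, Nichani et al. (2024) show that gradient descent learns a latent causal tree, and Yüksel et al. (2026) analyze the stagewise learning of sparse patterns. Rende et al. (2024) identify masked training of factored attention with pseudo-likelihood for Potts models. Section 4 builds on that correspondence.

For Markov random fields, $\ell_1$-regularized regression recovers the graph under an incoherence condition (Ravikumar et al., 2010), and its support can be wrong at low temperature (Bento and Montanari, 2009). Purpose-built algorithms remove that condition and use $O(\log n)$ samples (Bresler, 2015; Klivans and Meka, 2017). We do not improve their sample bounds. Our contribution is that generic joint training of gates and weights also finds the graph.

Two ideas in our proof are classical. Small coordinate gradients imply near-optimality over an $\ell_1$ ball; greedy methods use this and obtain a better dependence on accuracy than Theorem 1 (Shalev-Shwartz et al., 2010). Individual regret bounds can imply global guarantees, as in the theory of games (Roughgarden, 2015).

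## 3 What Does Mask Search Learn?

### 3.1 Mean Dynamics

Put $P_j=\operatorname{sigmoid}(\alpha_j)$ and $P_A=\prod_{j\in A}P_j$. From now on, expectations use independent hard gates $M_j\sim\mathrm{Bernoulli}(P_j)$. Define the convex function
$$
L(u,\beta)=\mathbb E_{\tilde x,y}\,\ell\Big(\Psi u+\sum_A\Phi_A\beta_A,\;y\Big),
$$
and let $\|\beta\|_1=\sum_A|\beta_A|$. Unless an argument is shown, $L$ is evaluated at $\beta_A=M_Aw_A$. The zero-temperature objective is
$$
J=\mathcal L+\lambda\sum_jP_j+\frac\mu2Q,\qquad \mathcal L=\mathbb E L,\qquad Q=\sum_AP_A|w_A|^2.
$$

If all $|w_A|\le\lambda/(\sqrt2N)$, then $J\ge L(u,0)$, because $\ell$ is $\sqrt2$-Lipschitz. Hence $P=0$, $w=0$, with an optimal $u$, is a local minimum over $P\in[0,1]^n$ for any data. A global guarantee must therefore use the dynamics.

A dot denotes differentiation along the gradient field of $J$ with our learning rates:
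$$
\dot u=-\mathbb E\nabla_uL,\qquad \dot w_A=-P_Ad_A,\qquad \dot\alpha_j=\rho P_j(1-P_j)g_j, \tag{3}
$$
where
$$
d_A=\mathbb E[\nabla_AL\mid M_A=1]+\mu w_A,
$$
$$
g_j=\mathbb E[L\mid M_j=0]-\mathbb E[L\mid M_j=1]-\lambda-\frac\mu2\sum_{A\ni j}P_{A\setminus j}|w_A|^2 .
$$
Thus $g_j$ is the *net importance* of position $j$: the cost of ablating it, minus the price of keeping it.

Let $W_j=\frac12\sum_{A\ni j}|w_A|^2$. For $\eta\le1$, each stochastic update preserves $|w_A|\le\sqrt2/\mu$. Consequently
$$
|g_j|\le G:=4N/\mu,\qquad W_j\le N/\mu^2,\qquad \rho G\le\lambda\mu^3,\qquad \rho GW_j\le\lambda\mu. \tag{4}
$$

After $k$ steps, the time is $t=k\eta$ and the gate time is $s=\rho t$. We write $\langle X\rangle$ for the average of $X$ over the iterates before time $t$. Call a quantity *polynomial* if, for fixed $r$, it is polynomially bounded in $n,q,S,1/\lambda,1/\mu,1/\delta$ and the number of parameters.

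**Lemma 1.** *Let $\omega\le1/4$, with $1/\omega$ polynomial. There are $\tau_0,\eta_0$ with polynomial inverses such that the following holds whenever $\tau\le\tau_0$ and $\eta\le\eta_0\tau^2$. With probability at least $1-\delta$, at every step,*
$$
|F(t)-F(0)-t\langle\dot F\rangle|\le\omega
$$
*for each $F$ among $|u|^2$, $|w_A|^2$, $W_j/P_j$, $\alpha_j$, $e^{\pm\alpha_j}$ and the coordinates of $u$ and $w_A/P_A$. The features may change between steps as a function of the past. If they are fixed, the bound also holds for $F=J$.*

All theorems use such $\tau$ and $\eta$, so the number of steps can be taken polynomial. We write the proofs with $\omega=0$. For $\omega>0$, each inequality gains an error of at most a polynomial times $\sqrt\omega$, and the theorems leave room for this error.

**Lemma 2.** *Let $Z_j=2\alpha_j+2\sinh\alpha_j$. Then*
$$
Z_j=s\langle g_j\rangle,\qquad \alpha_j+e^{\alpha_j}-1=s\langle P_jg_j\rangle,\qquad \alpha_j-e^{-\alpha_j}+1=s\langle(1-P_j)g_j\rangle. \tag{5}
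$$

*Proof.* We have $1+e^{\alpha_j}=1/(1-P_j)$ and $1+e^{-\alpha_j}=1/P_j$. By (3), the last two left-hand sides have derivatives $\rho P_jg_j$ and $\rho(1-P_j)g_j$. Both start at zero, and their sum is $Z_j$. ∎

The score $Z_j$ is an increasing function of $P_j$. So the learned ranking of positions is their ranking by net importance averaged over training. For the gradient flow this holds in any architecture, since it uses only that $J$ is affine in each $P_j$.

Two consequences will be used often:
$$
e^{|\alpha_j|}\le1+Gs,\qquad P_j\le2/|Z_j|\ \text{ if }Z_j<0. \tag{6}
$$
By (5) and (6), the average regret of a gate, against staying open or staying closed, is at most
$$
\bar R=\frac{1+\log(1+Gs)}{s}.
$$

### 3.2 Sparse Masks for Arbitrary Data

**Theorem 1.** *Let $r=1$, $B\ge1$ and $0<\epsilon\le1$. Set $\lambda=(\epsilon/(16B))^2$, $\mu=\epsilon/(12B^2)$ and $S\ge C(B,\epsilon)\,n\log n$. For any data distribution, with probability at least $1-\delta$, at the end of training,*
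$$
\langle\mathcal L\rangle\le\min_{|u^*|\le B,\ \|\beta^*\|_1\le B}\langle L(u^*,\beta^*)\rangle+\epsilon,
\qquad
\Big\langle\sum_jP_j\Big\rangle=O\Big(\frac{B^4\log q}{\epsilon^3}\Big).
$$
*The features may change between steps as an arbitrary function of the past.*

The features may therefore come from lower layers, queries and keys that are being trained at the same time. For example, consider softmax weights $a_j(\tilde x)$ whose scores lie in $[-\Lambda,\Lambda]$, and values $v_j(\tilde x)\in\mathbb R^q$ of norm at most $1$. Take $\Phi_j=ne^{-2\Lambda}a_jv_j$, with scalar weights $w_j$. The dense softmax layer on the same features is then a comparator with $\|\beta^*\|_1=e^{2\Lambda}$, for every $n$.

The proof has three steps. The first two hold for all $r$, and the details are in Appendix A.

**Step 1: A gate stays closed only if opening it would change little.** Up to a time derivative and a small error, $g_j+\lambda$ dominates the divergence between the predictions with gate $j$ open and closed. By Lemma 2, this divergence averages $O(\lambda)$ over the time the gate is closed, apart from the regret.

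**Step 2: Compare with a dense layer.** With a gate open, the average gradient in its weight is small, apart from weight decay, because the weight is being trained. With the gate closed, Step 1 shows that the gradient is nearly the same. Convexity then bounds the excess loss.

**Step 3: Count the open gates.** A gate stays open only if its weight is large enough to repay $\lambda$. Weight decay limits the number of such weights.

### 3.3 The Diagonal

**Theorem 2.** *Let the data distribution and the features be fixed but otherwise arbitrary. Suppose the skip path can express the diagonal term: $\Phi_{\{i\}}=\Psi\Gamma$ for a fixed matrix $\Gamma$ of norm at most $1$. Let $S\ge2n+(2\log q)/\lambda$. With probability at least $1-\delta$, the last iterate satisfies*
$$
Z_i\le-(1-2\mu)\lambda S,\qquad Z_j\ge-(1+2\mu)\lambda S\quad\text{for every }j.
$$
*In particular, $P_i\le4/(\lambda S)$.*

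Thus the diagonal has the lowest score in its row, up to the factors $1\pm2\mu$. This holds for every penalty $\lambda\in(0,1]$, however informative the token itself may be. The reason is that the skip path removes the gradient in the diagonal direction. The gated copy can then add only noise, so its weight decays. Theorem 3 will show that the conclusion reverses when the skip connection is removed.

## 4 Recovering the Dependency Graph

### 4.1 Setting

Let $x\in[q]^n$ follow a Markov random field
$$
\Pr(x)\propto\exp\sum_{1\le|D|\le r+1}\theta_D(x_D).
$$
Without loss of generality, each table $\theta_D$ sums to zero in each variable. Two positions are *neighbors* if they lie in a set $D$ with $\theta_D\ne0$. We assume bounded width and non-degenerate edges:
$$
\sum_{D\ni i}|\theta_D|\le b\ \text{ for all }i,\qquad I(x_i;x_j\mid x_{-ij})\ge a>0\ \text{ for all neighbors }i,j.
$$
No incoherence, correlation decay or mixing condition is imposed.

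We use the corruption rule of BERT (Devlin et al., 2019). For row $i$, position $i$ is selected, and every other position is selected independently with probability $\gamma$. A selected token becomes [MASK] with probability $0.8$, becomes a uniform symbol with probability $0.1$, and is otherwise unchanged. The label is $y=x_i$. Each step draws one of $m$ independent training sequences and corrupts it afresh.

Embed $v\in[q]$ as the centered one-hot vector $\varphi(v)=\mathbf 1_v-\mathbf 1/q$, and put $\varphi(\text{[MASK]})=0$. Each $w_A$ is a matrix with $q$ rows, and
$$
\Phi_Aw_A=w_A\bigotimes_{j\in A}\varphi(\tilde x_j).
$$
*With a skip connection*, $u$ is a $q\times(q+1)$ matrix and $\Psi u$ is its column indexed by $\tilde x_i$. *Without one*, $\Psi u=u\in\mathbb R^q$ is only a bias.

Let $M^*$ be the adjacency matrix of the neighbor graph. Set its diagonal to $0$ with a skip connection and to $1$ without one.

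### 4.2 Exact Recovery

**Theorem 3.** *Given $q,r,a,b$, there are positive constants $\lambda,\mu,\gamma_0,C_0,C_1$ with the following property. Let $\gamma\le\gamma_0$, $S\ge C_1n\log n$ and*
$$
m\ge\begin{cases}C_1\log(S/\delta)&\text{if }r=1,\\ C_1n^{2r}\log(S/\delta)&\text{if }r\ge2.\end{cases}
$$
*For every field as above, with probability at least $1-\delta$, the last iterate of DAM satisfies*
$$
\max_{i,j}|P_{ij}-M^*_{ij}|\le C_0/S<1/2 .
$$

The gates become nearly binary by themselves, and the signs of the $\alpha_{ij}$ give the exact graph. For pairwise fields, taking $S$ of order $n\log n$ gives $m=O(\log(n/\delta))$. This dependence on $n$ is optimal (Santhanam and Wainwright, 2012).

The proof is a self-bounding argument. Step 2 above bounds the excess loss by $O(\sqrt\lambda)$ times the fraction of time that a true gate is closed, plus small errors. Conversely, closing a true gate costs a fixed amount of loss. For small $\lambda$, both quantities must therefore be as small as the errors. True positions then have positive average net importance, and false ones have negative average net importance. Lemma 2 converts these signs into the final mask.

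## 5 Conclusion

For one unnormalized layer that is linear in its position-specific weights, differentiable mask search has global guarantees despite its bad local minima. The learned score is accumulated net importance, and the resulting regret bounds control the loss, the diagonal and the recovered graph under the assumptions stated above. In this setting, the skip-connection explanation proposed by Shi et al. (2021) is correct. Renormalized attention and masks shared across depth remain open. Our constants are not optimized, and Theorem 3 does not establish exact recovery at BERT's masking rate of 15%.

## References

- Bento, J. and Montanari, A. Which graphical models are difficult to learn? NeurIPS, 2009.
- Bresler, G. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.
- Cheng, J., Lin, T., Shen, Z. and Li, Q. A unified framework for establishing the universal approximation of transformer-type architectures. NeurIPS, 2025.
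- Devlin, J. et al. BERT: Pre-training of deep bidirectional Transformers for language understanding. NAACL, 2019.
- Hankemeier, V. and Schilling, M. Stochastic parroting in temporal attention: Regulating the diagonal sink. arXiv:2602.10956, 2026.
- Jana, S., Li, H., Yamada, Y. and Lindenbaum, O. Support recovery with projected stochastic gates. Signal Processing, 2023.
- Klivans, A. and Meka, R. Learning graphical models using multiplicative weights. FOCS, 2017.
- Louizos, C., Welling, M. and Kingma, D. Learning sparse neural networks through $L_0$ regularization. ICLR, 2018.
- Maddison, C., Mnih, A. and Teh, Y. W. The Concrete distribution. ICLR, 2017.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- Nichani, E., Damian, A. and Lee, J. How Transformers learn causal structure with gradient descent. ICML, 2024.
- Ravikumar, P., Wainwright, M. and Lafferty, J. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. Annals of Statistics, 2010.
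- Rende, R., Gerace, F., Laio, A. and Goldt, S. Mapping of attention mechanisms to a generalized Potts model. Physical Review Research, 2024.
- Roughgarden, T. Intrinsic robustness of the price of anarchy. JACM, 2015.
- Santhanam, N. and Wainwright, M. Information-theoretic limits of selecting binary graphical models in high dimensions. IEEE Transactions on Information Theory, 2012.
- Shalev-Shwartz, S., Srebro, N. and Zhang, T. Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM Journal on Optimization, 2010.
- Shi, H. et al. SparseBERT: Rethinking the importance analysis in self-attention. ICML, 2021.
- Yamada, Y., Lindenbaum, O., Negahban, S. and Kluger, Y. Feature selection using stochastic gates. ICML, 2020.
- Yin, M. et al. Probabilistic best subset selection via gradient-based optimization. arXiv preprint, 2020.
- Yüksel, O. K., Alvarez Lucendo, R. and Flammarion, N. Incremental learning of sparse attention patterns in Transformers. arXiv:2602.19143, 2026.
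- Yun, C. et al. $O(n)$ connections are expressive enough. NeurIPS, 2020.
- Zaheer, M. et al. Big Bird: Transformers for longer sequences. NeurIPS, 2020.
- Zhou, P., Xiong, C., Socher, R. and Hoi, S. Theory-inspired path-regularized differential network architecture search. NeurIPS, 2020.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Write $\sigma$ for the sigmoid, $T=S/\rho$, and $\Pi$ for a polynomial quantity that may change from line to line. Consider the convex region
$$
|w_A|\le\sqrt2/\mu,\qquad |u|\le\sqrt2\,T,\qquad e^{|\alpha_j|}\le3(2+GS).
$$
The first two bounds always hold. In this region, the listed functions have first and second derivatives at most $\Pi$. A stochastic update direction has norm at most $\Pi/\tau$.

We first show that its mean is within $\Pi\tau$ of (3). The noise $\xi_j$ has density $\sigma'\le1/4$. Hence the soft gate and the hard gate $\mathbf 1[\alpha_j+\xi_j>0]$ differ by $O(\tau)$ in expectation. The gradients in $u$ and $w$ are $\Pi$-Lipschitz in the gates, which settles those coordinates.

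For $\alpha_j$, let $h(v)$ be the objective (2) as a function of $M_j=v$. Changing variables from $\xi_j$ to $v$ gives
$$
\mathbb E_{\xi_j}\,\partial_{\alpha_j}h(M_j)=\int_0^1h'(v)\,\sigma'\Big(\tau\log\frac v{1-v}-\alpha_j\Big)dv
=\sigma'(\alpha_j)\big(h(1)-h(0)\big)+O(\Pi\tau).
$$
Here we used that $\sigma'$ is even and Lipschitz, and that the logarithm is integrable. Replacing the other soft gates by hard ones costs another $\Pi\tau$.

Stop the process if it leaves the region, and apply Taylor's formula to each step. The total bias is at most $\Pi\tau T$, and the second-order terms total at most $\Pi\eta T/\tau^2$. By the maximal Azuma inequality and a union bound over $F$, all martingale terms are at most $\Pi\sqrt{\eta T}/\tau$, with probability at least $1-\delta$.

Choose $\tau_0,\eta_0$ so that these errors sum to at most $\omega$ and each step changes $\alpha_j$ by at most $0.1$. Before stopping, $\dot Z_j=\rho g_j$ gives $|Z_j|\le GS+4\omega$, and so $e^{|\alpha_j|}\le2+GS$. The next iterate is therefore still in the region, and the process never stops. ∎

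### A.2 Proof for Step 1

Let $p^{\rm on}$ and $p^{\rm off}$ be the softmax predictions with gate $j$ open and closed, using the same example and the same other gates. Define
$$
K_j=\mathbb E\,\mathrm{KL}(p^{\rm on}\|p^{\rm off})+\frac\mu2\sum_{A\ni j}P_{A\setminus j}|w_A|^2,
$$
$$
z_j=\langle1-P_j\rangle,\qquad R_j=\frac{1+\max(\alpha_j,0)}s\le\bar R .
$$

**Lemma 3.** *We have*
$$
g_j+\lambda=\dot W_j/P_j+K_j, \tag{7}
$$
$$
\langle g_j\rangle\ge-(1+\mu)\lambda,\qquad \langle(1-P_j)K_j\rangle\le2\lambda z_j+R_j. \tag{8}
$$

*Proof.* The Bregman divergence of cross-entropy is the KL divergence:
$$
\ell(f^{\rm off},y)-\ell(f^{\rm on},y)=-\nabla\ell(f^{\rm on},y)\cdot(f^{\rm on}-f^{\rm off})+\mathrm{KL}(p^{\rm on}\|p^{\rm off}).
$$
Here $f^{\rm on}-f^{\rm off}=\sum_{A\ni j}M_{A\setminus j}\Phi_Aw_A$. The expectation of the linear term is therefore
$$
-\sum_{A\ni j}P_{A\setminus j}(d_A-\mu w_A)\cdot w_A=\frac{\dot W_j}{P_j}+\mu\sum_{A\ni j}P_{A\setminus j}|w_A|^2 .
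$$
This proves (7).

Next, (3) gives
$$
\frac d{dt}\frac1{P_j}=-\rho(1-P_j)^2g_j. \tag{9}
$$
The right side stays small even when $P_j$ is tiny. By (4),
$$
\frac{\dot W_j}{P_j}\ge\frac d{dt}\frac{W_j}{P_j}-\lambda\mu(1-P_j).
$$
Both $W_j/P_j$ and $W_j/P_j-W_j$ are nonnegative and start at zero. Hence
$$
\langle\dot W_j/P_j\rangle\ge-\lambda\mu,\qquad \langle(1-P_j)\dot W_j/P_j\rangle\ge-\lambda\mu z_j .
$$
Averaging (7) gives the first bound in (8). For the second, multiply (7) by $1-P_j$, average, and use $\langle(1-P_j)g_j\rangle\le R_j$ from (5). ∎

### A.3 Proof for Step 2

**Lemma 4.** *At every time,*
$$
\langle\mathcal L\rangle+\mu\langle Q\rangle\le\log q. \tag{10}
$$
*Now let $s\ge1$, $B\ge1$, $|u^*|\le B$ and $\|\beta^*\|_1\le B$. Suppose that, up to the current time, $P_{A\setminus j}\ge\kappa$ whenever $\beta_A^*\ne0$ and $j\in A$, where $0<\kappa\le1$. Let $z$ and $R$ be the maxima of $z_j$ and $R_j$ over these $j$. Then*
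$$
\langle\mathcal L\rangle+\frac\mu2\langle Q\rangle\le\langle L(u^*,\beta^*)\rangle+\mu B^2+\frac{rB}\kappa\Big(2\mu+4\sqrt\lambda\,z+3\sqrt R\Big). \tag{11}
$$
*For $r=1$, the hypothesis always holds with $\kappa=1$.*

*Proof.* Convexity of $L$ and (3) give
$$
\mathcal L-L(u^*,\beta^*)\le-\frac12\frac d{dt}\Big(|u-u^*|^2+\sum_A|w_A|^2\Big)-\mu Q-\sum_A\beta_A^*\cdot\mathbb E\nabla_AL. \tag{12}
$$
Averaging with the zero comparator proves (10). In general, the derivative term has average at most $B^2/(2t)\le\mu B^2/2$.

Fix $A$ with $\beta_A^*\ne0$, and put
$$
Y_A=\sum_{j\in A}(1-P_j)\sqrt{2K_j/\kappa}.
$$
Force the gates of $A$ open one at a time. Forcing gate $j$ changes it with probability $1-P_j$. At that moment, the law of the other gates has density at most $1/P_{A\setminus j}\le1/\kappa$ relative to their original law. Pinsker's and Jensen's inequalities give
$$
\big|\mathbb E\nabla_AL-\mathbb E[\nabla_AL\mid M_A=1]\big|\le Y_A .
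$$

The decay term in $K_j$ gives $\mu|w_A|\le\sqrt{2K_j/\kappa}$ for each $j\in A$. Since $1-P_A\le\sum_{j\in A}(1-P_j)$, we get $\mu(1-P_A)|w_A|\le Y_A$. Therefore
$$
-\beta_A^*\cdot\mathbb E\nabla_AL\le-\beta_A^*\cdot d_A+\frac\mu2P_A|w_A|^2+\frac\mu2|\beta_A^*|^2+2|\beta_A^*|Y_A. \tag{13}
$$

It remains to average $Y_A$ and $d_A$. By Cauchy–Schwarz and (8),
$$
2\langle Y_A\rangle\le\sqrt{8/\kappa}\,\sum_{j\in A}\sqrt{z_j(2\lambda z_j+R_j)}\le\frac r\kappa\big(4\sqrt\lambda\,z+3\sqrt R\big).
$$
For $d_A$, use the identity
$$
d_A=-\frac d{dt}\frac{w_A}{P_A}+w_A\frac d{dt}\frac1{P_A}.
$$
By (6), $1/P_A\le(2+Gs)/\kappa\le2\rho Gt/\kappa$. By (9), the derivative of $1/P_A$ is at most $r\rho G/\kappa$ in absolute value. So (4) gives
$$
|\langle d_A\rangle|\le\frac{\sqrt2\,(r+2)\rho G}{\mu\kappa}\le\frac{2r\mu}\kappa.
$$
Sum (13) over $A$ and substitute into the average of (12). Since $\sum_A|\beta_A^*|^2\le B^2$, this proves (11). ∎

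### A.4 Proof for Step 3 and Theorem 1

Let $r=1$. The Hessian of $\ell$ has norm at most $1$, so $K_j\le|w_j|^2$. Multiplying (7) by $P_j$ gives
$$
\lambda P_j\le-P_jg_j+\dot W_j+P_j|w_j|^2 .
$$
By (5) and (6), $-\langle P_jg_j\rangle\le\bar R$. By (4), $\langle\dot W_j\rangle\le1/(\mu^2t)\le\bar R$. Sum over $j$ and apply (10). Once $2n\bar R\le1$, we obtain
$$
\Big\langle\sum_jP_j\Big\rangle\le\frac{2\log q}{\lambda\mu}. \tag{14}
$$

Choose $C(B,\epsilon)$ so that at $s=S$ we have $2n\bar R\le1$ and $3B\sqrt{\bar R}\le\epsilon/4$. Then (14) is the sparsity bound. Our choices of $\lambda,\mu$ give $\mu B^2+2\mu B\le\epsilon/4$ and $4B\sqrt\lambda=\epsilon/4$. So (11), with $\kappa=1$ and $z\le1$, bounds the excess loss by $3\epsilon/4$. ∎

### A.5 Proof of Theorem 2

The lower bound on every $Z_j$ follows from (5) and (8).

For the diagonal, write $w=w_{\{i\}}$, so that $W_i=|w|^2/2$. Convexity of $L$ gives
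$$
w\cdot\mathbb E[\nabla_{\{i\}}L\mid M_i=1]\ge w\cdot\mathbb E[\nabla_{\{i\}}L\mid M_i=0].
$$
Also $\nabla_{\{i\}}L=\Gamma^\top\nabla_uL$. Hence
$$
w\cdot\mathbb E[\nabla_{\{i\}}L\mid M_i=1]\ge w\cdot\mathbb E\nabla_{\{i\}}L\ge-|w|\,|\dot u| .
$$
Using (3), (9) and $\rho G\le\mu$, we obtain
$$
\frac d{dt}\frac{W_i}{P_i}\le|w|\,|\dot u|-\frac\mu2|w|^2 .
$$
The left side has nonnegative average. Cauchy–Schwarz then gives $\langle|w|^2\rangle\le4\langle|\dot u|^2\rangle/\mu^2$.

We have $\dot J\le-|\dot u|^2$, $J\ge0$ and $J(0)\le\log q+\lambda n$. At the end of training, therefore,
$$
\langle|\dot u|^2\rangle\le\frac{\rho(\log q+\lambda n)}S\le\frac{\rho\lambda}2\le\frac{\lambda^2\mu^4}8 .
$$
Finally, $g_i+\lambda\le\sqrt2\,|w|$, so $\langle g_i\rangle\le-(1-\mu)\lambda$. Apply (5) and (6). ∎

### A.6 Proof of Theorem 3

Apply Lemma 1 to every row with failure probability $\delta/(2n)$, and fix a row $i$. Call $j$ *true* if $M^*_{ij}=1$. Call it *false* if $j\ne i$ and $M^*_{ij}=0$. Below, $C,c,a'>0$ depend only on $q,r,a,b$, and not on $\lambda$ or $\mu$. We will choose $\gamma\le\mu\le\lambda$.

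The function $L$ is now the training loss. Let $L^\circ$ be the population loss, and let $p^*$ be the law of $x_i$ given $(x_{-i},\tilde x_i)$. Define
$$
\mathcal E(u,\beta)=L^\circ(u,\beta)-H(x_i\mid x_{-i},\tilde x_i)=\mathbb E\,\mathrm{KL}\big(p^*\,\|\,\operatorname{softmax}f\big)\ge0 .
$$
Write $\beta^{-j}$ for $\beta$ with every block $A\ni j$ set to zero.

**Lemma 5.** *The following hold, where $(u,\beta)$ is arbitrary.*

1. *Some $(u^*,\beta^*)$, supported on sets of true positions, has $|u^*|,\|\beta^*\|_1\le C$ and $\mathcal E(u^*,\beta^*)\le C\gamma$.*
2. *If $j$ is true, then $\mathcal E(u,\beta^{-j})\ge a'$.*
3. *If $j$ is true, then $L^\circ(u,\beta^{-j})\le CL^\circ(u,\beta)$.*
4. *If $j$ is false, then $\mathcal E(u,\beta^{-j})\le C\mathcal E(u,\beta)$.*

*Proof.* Up to a term independent of $y$,
$$
\log p^*(y)=\sum_{D\ni i}\theta_D(y,x_{D\setminus i})+\log(q+1)\,\mathbf 1[y=\tilde x_i].
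$$
Put $\beta_A^*=\theta_{A\cup\{i\}}$ for $A\not\ni i$, and place $\theta_{\{i\}}$ in $u^*$. Place the last term in $u^*$ if there is a skip connection, and in $\beta^*_{\{i\}}$ otherwise. The term for $A\not\ni i$ is exact unless some position in $A$ is selected, which has probability at most $r\gamma$. Since $\ell$ is Lipschitz, part 1 follows.

For a neighbor $j$, a predictor that ignores $\tilde x_j$ has excess at least $I(x_i;x_j\mid x_{-ij},\tilde x_i)\ge0.8a$. Without a skip connection, closing the diagonal leaves excess at least $I(x_i;\tilde x_i\mid x_{-i})$. This is at least $c$, because each symbol has conditional probability at least $e^{-2b}/q$. This proves part 2.

For parts 3 and 4, note that $\tilde x_j$ enters only through gated terms and that $\sum_v\varphi(v)=0$. So replacing $\beta$ by $\beta^{-j}$ replaces $f$ by its uniform average over $\tilde x_j\in[q]$. Condition on $x_i$, $x_{-j}$ and $\tilde x_{-j}$. Each value $\tilde x_j=v\in[q]$ then has probability at least $c$. Since $\ell$ is convex and nonnegative, part 3 follows. If $j$ is false, this conditioning also fixes $p^*$. The same argument applied to $\mathrm{KL}(p^*\|\operatorname{softmax}f)$ proves part 4. ∎

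Call a gate time *admissible* if $s=S$ when $r=1$, or if $1/\lambda\le s\le S$ when $r\ge2$. We take $C_1$ large enough that $S\ge1/\lambda$ and, for $r=1$, that (14) applies.

**Lemma 6.** *Given $\lambda,\mu$, let $C_1$ be large enough. With probability at least $1-\delta/2$ over the training set, the following holds in every row. At admissible times, $\langle\mathbb E|L-L^\circ|\rangle\le\mu$, even with any one gate forced open or closed. Also $|L-L^\circ|\le\mu$ at $(u^*,\beta^*)$.*

*Proof.* Maurer's (2016) inequality states that for $\Lambda$-Lipschitz functions $h_k:\mathbb R^q\to\mathbb R$ and independent random signs,
$$
\mathbb E\sup_f\sum_k\varepsilon_kh_k(f(x_k))\le\sqrt2\,\Lambda\,\mathbb E\sup_f\sum_{k,y}\varepsilon_{ky}f_y(x_k).
$$
Apply it after symmetrization to the class $|u|+\|\beta\|_1\le V$. Jensen's inequality lets us replace the average over corruptions by one corruption per sequence. The resulting supremum is $V$ times the largest of at most $n^r+1$ norms of bounded-dimensional Rademacher sums. Thus
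$$
\mathbb E\sup|L-L^\circ|\le CV\sqrt{(\log n)/m}\qquad(V\ge1).
$$
Use McDiarmid's inequality and a union bound over rows and over dyadic $V$ in the polynomial range that training can reach. Throughout this range,
$$
|L-L^\circ|\le\zeta(1+|u|+\|\beta\|_1),\qquad \zeta=C\sqrt{\log(S/\delta)/m}. \tag{15}
$$

We next bound $u$. Its columns sum to zero, because those of its gradients do. Every pair $(y,\tilde x_i)$ has probability at least $c$, and $\ell(f,y)\ge\max_vf_v-f_y$. Hence $L^\circ\ge c|u|-\sqrt2\|\beta\|_1$. For small $\zeta$, combining this with (15) gives $|u|\le C(1+L+\|\beta\|_1)$. By (10),
$$
\langle|u|\rangle\le C\big(1+\langle\mathbb E\|\beta\|_1\rangle\big).
$$

If $r=1$, then (14) gives $\langle\mathbb E\|\beta\|_1\rangle\le C/(\lambda\mu^2)$, even with one gate forced open. If $r\ge2$, then $\|\beta\|_1\le\sqrt2\,n^r/\mu$ always. It therefore suffices that $\zeta\le c\lambda\mu^3$ in the first case and $\zeta\le c\mu^2n^{-r}$ in the second. Both follow from the assumed sample sizes. ∎

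We now prove the theorem.

**True gates open.** Consider an admissible time. If $r\ge2$, assume for now that every true gate has satisfied $P_j\ge1/3$ up to this time. Lemma 4 then applies, for every $r$, with $\kappa=3^{1-r}$.

For true $j$, Lemma 5(3), Lemma 6 and (10) give
$$
\langle P_jg_j\rangle\le\langle\mathbb E[L\mid M_j=0]\rangle\le C .
$$
By (5), it follows that $R_j\le R_*:=(1+\log(1+Cs))/s$.

Put $\bar{\mathcal E}=\langle\mathbb E\mathcal E\rangle$. Lemma 5(2) gives $a'z_j\le\bar{\mathcal E}$ for every true $j$. Substitute this into (11), using Lemma 5(1) and Lemma 6:
$$
\bar{\mathcal E}+\frac\mu2\langle Q\rangle\le C\big(\mu+\sqrt{R_*}\big)+C\sqrt\lambda\,\bar{\mathcal E}.
$$
For small $\lambda$, the last term is absorbed on the left. Thus
$$
\bar{\mathcal E}+\mu\langle Q\rangle\le C\big(\mu+\sqrt{R_*}\big). \tag{16}
$$
Since $\mu\le\lambda$ and $s\ge1/\lambda$, the right side tends to zero with $\lambda$.

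For true $j$, we have $\mathbb E[\mathcal E\mid M_j=0]\ge a'$ and $P_j\,\mathbb E[\mathcal E\mid M_j=1]\le\mathbb E\mathcal E$. Hence
$$
\langle P_jg_j\rangle\ge a'(1-z_j)-\bar{\mathcal E}-2\mu-\lambda-\frac\mu2\langle Q\rangle\ge\frac{a'}2,
$$
once we fix $\lambda$ small enough. By (5),
$$
\alpha_j>0,\qquad 1-P_j\le\frac4{a's}. \tag{17}
$$

It remains to justify the assumption made for $r\ge2$. For $s\le1/\lambda$, (5) and (8) give $Z_j\ge-2$, so $\alpha_j\ge-1/2$. One step changes $\alpha_j$ by at most $0.1$, and $\sigma(-0.6)>1/3$. So the assumption holds at the first admissible step. Whenever it holds, (17) gives $\alpha_j>0$, and it holds again at the next step. By induction, (17) is valid at $s=S$.

**False gates close.** For false $j$, Lemma 5(4), Lemma 6 and (16) give, at $s=S$,
$$
\langle g_j\rangle\le C\bar{\mathcal E}+2\mu-\lambda\le C\big(\mu+\sqrt{R_*}\big)-\lambda .
$$
Choose $\mu=\gamma_0$ to be a small enough multiple of $\lambda$, and then take $C_1$ large. The right side is at most $-\lambda/2$. By (5) and (6), $P_j\le4/(\lambda S)$.

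**The diagonal.** Without a skip connection, position $i$ is true and (17) applies. With one, $\varphi(\tilde x_i)$ is the image of the one-hot vector of $\tilde x_i$ under a linear map of norm at most $1$. Theorem 2, applied to the training distribution, gives $P_i\le4/(\lambda S)$.

Take $C_0=8/\min(a',\lambda)$ and enlarge $C_1$ so that $C_0/S<1/2$. This proves Theorem 3. ∎
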